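# Clustering functional data as accurately as they can be classified

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle, Hall and Pham (2019) showed that two populations of curves can be separated almost perfectly by k-means, after projection on a function that depends on the unknown means and covariance. We show that perfect clustering can be achieved from the unlabelled curves alone, and we determine when. Each population may have its own unknown orthonormal basis, in which its scores form independent blocks of bounded size. The blocks have arbitrary distributions, no moments are required, and the number of populations is unknown. Provided no two populations differ in only finitely many dimensions, we construct a procedure whose proportion of misclustered curves converges almost surely to the Bayes error of classification. It is therefore asymptotically perfect exactly when the populations are mutually singular. We also treat unrestricted dependence between scores under an anti-concentration condition, and obtain rates of convergence when the populations differ in location.

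**Keywords:** asymptotically perfect clustering, Bayes error, identifiability, mutual singularity, nonparametric mixture.

## 1 Introduction

We study the problem of sorting unlabelled curves $X_1,\dots,X_n$, defined on an interval $\mathcal I$, according to the populations that produced them. For labelled curves, Delaigle and Hall (2012) found that the error of classification can tend to zero in ordinary functional models. Berrendero et al. (2018) traced this, for Gaussian processes, to mutual singularity. Delaigle, Hall and Pham (2019), referred to below as DHP, carried the idea over to clustering.

In Theorem 2 of DHP, the two populations are distributed as $\nu_1+Z$ and $\nu_2+Z$. The centred function $Z$ has a strictly positive definite covariance, with eigenvalues $\theta_j$ and eigenfunctions $\phi_j$, and
$$c_r=\sum_{j=1}^r\theta_j^{-1}\langle\nu_1-\nu_2,\phi_j\rangle^2\to\infty .\tag{1.1}$$
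The standardised principal component scores have a common finite fourth moment, and the proof treats them as independent. The conclusion is that the population version of k-means, applied to the projection on $\psi^{(r)}=\sum_{j\le r}\theta_j^{-1}\langle\nu_1-\nu_2,\phi_j\rangle\phi_j$, has an error tending to zero. The proof gives the bound $O(1/c_r)$.

The function $\psi^{(r)}$ depends on quantities that one hopes to learn by clustering. The theorem thus leaves open whether this performance can be reached from a sample. Indeed, we show in section 4 that the empirical criterion of DHP can miscluster half of the curves under its assumptions.

We give a fully data-driven procedure that is asymptotically perfect in this setting, and prove considerably more. There may be any unknown number of populations, with unrelated means, bases and score distributions. Scores may be dependent within blocks, and need not have moments. The error converges to that of the best classifier which knows all the distributions, whether or not that error is zero. In particular, the sufficient condition (1.1) is replaced by mutual singularity, which is necessary and sufficient.

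Earlier guarantees for empirical procedures need more structure. Cuesta-Albertos and Dutta (2023) obtain perfect clustering of Gaussian processes, by a method that does not handle pure differences of location. Davis et al. (2021) analyse an affine invariant form of k-means for multivariate mixtures, with a known number of components, a common covariance and a transportation inequality. Aragam et al. (2020) estimate Bayes partitions of nonparametric mixtures under regularity and separation conditions.

Our main step is to show that the law of the unlabelled curves determines the populations. For vectors with independent coordinates in one known basis, results of this kind go back to Hall and Zhou (2003) and Allman et al. (2009). Zhu and Hunter (2019) raised the question for multivariate populations with different unknown bases. Our theorem concerns infinitely many dimensions, unknown orthonormal bases and dependent blocks of scores.

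## 2 Methodology for clustering

### 2.1 Model and measure of performance

Let $H=L_2(\mathcal I)$. Write $x(\psi)=\langle x,\psi\rangle$, and $x_E$ for the orthogonal projection of $x$ on a closed subspace $E$. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and only the $X_i$ are observed. For $k=1,\dots,K$, we have $Y=k$ with probability $\rho_k>0$, and given $Y=k$ the curve $X$ has law $P_k$. Put $M=\sum_k\rho_kP_k$, and let $\hat M_n$ be the empirical law of the curves.

A clustering attaches a positive integer $\hat Y_i$ to each curve. Its error and the Bayes error are
$$\mathrm{err}_n=\min_\sigma\frac1n\#\{i:\hat Y_i\ne\sigma(Y_i)\},\qquad R^*=\inf_h\Pr\{h(X)\ne Y\},$$
where $\sigma$ ranges over injections of $\{1,\dots,K\}$ into the positive integers, and $h$ over measurable classifiers. If $\mathrm{err}_n\to0$, the clustering is asymptotically perfect in the sense of DHP.

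For an integer $b\ge1$, let $\mathcal P_b$ be the class of laws with the following property. The space $H$ is an orthogonal sum of subspaces $V_1,V_2,\dots$ of dimension at most $b$, called blocks, such that $X_{V_1},X_{V_2},\dots$ are independent. The blocks may depend on the law. This is a functional, orthogonal version of the model of Cardoso (1998). Already $\mathcal P_1$ contains every law with independent principal component scores, and hence every Gaussian law.

### 2.2 A procedure based on plausible mixtures

Fix a class $\mathcal P$ of laws containing all point masses. Until section 5 we take $\mathcal P=\mathcal P_b$. Let $\chi_1,\chi_2,\dots$ be any orthonormal basis, let $H_r$ be the span of its first $r$ elements, and let $\mathcal T$ be the set of finite rational combinations of the $\chi_j$.

List as $g_1,g_2,\dots$ the functions $x\mapsto\{1-a\,\mathrm{dist}(x,S)\}_+$, where $a$ is a positive integer and $S\subset\mathcal T$ is finite and nonempty. Put
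$$D(P,Q)=\sum_{j\ge1}2^{-j}\Big|\int g_j\,d(P-Q)\Big| .$$
A candidate of order $L$ is a list $\vartheta=(\pi_l,Q_l)_{l\le L}$ of nonnegative weights summing to one and laws $Q_l\in\mathcal P$. Write $M_\vartheta=\sum_l\pi_lQ_l$, and define
$$\Theta_{n,L}=\{\vartheta\text{ of order }L:D(M_\vartheta,\hat M_n)<n^{-1/3}\},\qquad \hat K=\min\{L:\Theta_{n,L}\ne\emptyset\}.$$
Note that $\hat K\le n$. Taking the simplest model in a neighbourhood of the empirical law is a familiar device; see Donoho (1988).

We do not use the Bayes rule of a single fitted mixture, because in infinite dimensions a close fit can be singular with respect to the truth. Instead we seek a rule that works for all plausible mixtures.

A rule of order $L$ is specified by finitely many centres in $\mathcal T$, each carrying a label in $\{1,\dots,L\}$. It gives a curve the label of its nearest centre, breaking ties by the smallest label. Such a rule uses only the projection of the curve on some $H_r$. List these rules as $h_{L,1},h_{L,2},\dots$, and put
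$$R(h,\vartheta)=\min_\sigma\sum_{l=1}^L\pi_l\,Q_l\{h\ne\sigma(l)\},$$
the minimum being over permutations. Let $\hat h$ be the first of $h_{\hat K,1},\dots,h_{\hat K,n}$ that minimises
$$\sup_{\vartheta\in\Theta_{n,\hat K}}R(h,\vartheta),\tag{2.1}$$
and set $\hat Y_i=\hat h(X_i)$. The procedure is measurable because, for fixed $L$, $h$ and $a$, the samples for which some $\vartheta\in\Theta_{n,L}$ has $R(h,\vartheta)>a$ form an open set.

## 3 Theoretical properties of the clustering methodology

Section 3.1 shows that the populations are determined by $M$, and section 3.2 gives the limit of the clustering error. The theorems are proved in Appendix A.

### 3.1 Uniqueness of the populations

Call two laws *finitely different* if there is a finite dimensional subspace $E$ such that $X_E$ and $X_{E^\perp}$ are independent under each law, and $X_{E^\perp}$ has the same distribution under both. Such a pair is a multivariate model with common, independent noise attached. We assume that
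$$\text{no two of }P_1,\dots,P_K\text{ are finitely different.}\tag{3.1}$$

Condition (3.1) requires no separation. For example, suppose that $P_k$ is the law of $\nu_k+Z$, with $E\|Z\|^2<\infty$. A subspace $E$ as above contains $\nu_k-\nu_l$ and is invariant under the covariance of $Z$. Thus (3.1) holds unless some $\nu_k-\nu_l$ is a finite combination of eigenfunctions.

**Theorem 1.** *(i) Let $P_1,\dots,P_N\in\mathcal P_b$ satisfy $\sum_ic_iP_i=0$ for real numbers $c_i$. Then $\{1,\dots,N\}$ can be partitioned into sets $\mathcal D$ such that $\sum_{i\in\mathcal D}c_iP_i=0$ and any two laws indexed by the same $\mathcal D$ are finitely different.*

*(ii) Let $P_1,\dots,P_K\in\mathcal P_b$ satisfy (3.1). If $M=\sum_{l\le L}\pi_lQ_l$ with $L\le K$, $\pi_l>0$ and $Q_l\in\mathcal P_b$, then $L=K$ and the pairs $(\pi_l,Q_l)$ are a permutation of the pairs $(\rho_k,P_k)$.*

The proof multiplies every law by $\exp(-s\|x\|^2)$. This preserves independence of orthogonal blocks and makes the Laplace transforms entire, whatever the tails. We first compare the zero sets of these transforms, and then use the heat equation that they satisfy in $s$.

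The idea of isolating terms of a vanishing sum on well chosen intersections of zero sets comes from work on polynomial identities (Dvir and Shpilka, 2007; Kayal and Saraf, 2009; Saxena and Seshadhri, 2013). There the zero sets are finite unions of hyperplanes, whereas ours can consist of infinitely many curved hypersurfaces. Gaussian tilts and the evolution of their covariances are familiar from stochastic localisation (Eldan, 2013).

### 3.2 Optimal and asymptotically perfect clustering

The next theorem is our main result.

**Theorem 2.** *Assume that $P_1,\dots,P_K\in\mathcal P_b$ satisfy (3.1). Then, with probability one, the procedure of section 2.2 has $\hat K=K$ for all large $n$, and*
$$\mathrm{err}_n\to R^* .$$
*Every clustering procedure, even one that knows the $\rho_k$ and $P_k$, has $\liminf\mathrm{err}_n\ge R^*$ almost surely. In particular, asymptotically perfect clustering is possible if and only if $P_1,\dots,P_K$ are pairwise mutually singular, and in that case our procedure achieves it.*

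The integer $b$ need only be an upper bound on the block sizes. If $K$ is known, no bound need be supplied: use candidates of order $K$, with the smallest $b$ for which $\Theta_{n,K}$ is nonempty. Appendix A.2 covers this variant too.

To compare with DHP, suppose that the populations have finite second moments. Let $\nu_k$ be the mean of $P_k$, and $\sigma_k^2(\psi)$ the variance of $X(\psi)$ under $P_k$.

**Corollary 1.** *Assume that $P_1,\dots,P_K\in\mathcal P_b$ have strictly positive definite covariances and that, for all $k\neq l$,*
$$\sup_{\psi\ne0}\frac{|\nu_k(\psi)-\nu_l(\psi)|}{\max\{\sigma_k(\psi),\sigma_l(\psi)\}}=\infty .\tag{3.2}$$
*Then, almost surely, $\hat K=K$ for all large $n$ and $\mathrm{err}_n\to0$.*

*Proof.* If $P_k$ and $P_l$ were finitely different through $E$, we would have $\nu_k-\nu_l\in E$ and $\sigma_k(\psi)\ge\sigma_k(\psi_E)\ge c\|\psi_E\|$ for some $c>0$. This contradicts (3.2), so (3.1) holds. By Chebyshev's inequality and passage to a subsequence, (3.2) also gives, for each $k\ne l$,
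$$\text{continuous affine }f_j:H\to\mathbb R\text{ with }f_j\to0\ \ P_k\text{-a.s. and }f_j\to1\ \ P_l\text{-a.s.}\tag{3.3}$$
Hence the populations are mutually singular. ∎

In the two-population location model, (3.2) is equivalent to (1.1). It also follows from condition (5.2) in Theorem 3 of DHP, and from the assumptions of the two parts of their Theorem 4. Corollary 1 needs neither fourth moments, nor comparable variances, nor a hierarchy of populations.

Theorem 2 reaches well beyond (3.2). For example, let two populations have the same mean and the same strictly positive definite covariance. Let their standardised scores be independent and identically distributed, with a different score distribution in each population. Then (3.1) holds, since $E$ would have to be spanned by finitely many eigenfunctions. The law of large numbers gives mutual singularity, so the clustering is asymptotically perfect.

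## 4 Illustrative examples

In this section $\mathcal I=[0,1]$ and $\phi_j=\chi_j$ is the cosine basis.

### 4.1 Choosing the tightest projection can fail

Let $Z=\sum_jj^{-1}\varepsilon_j\phi_j$, with independent random signs $\varepsilon_j$. Take $\nu_1=\sum_{j\ge2}j^{-1}\phi_j$, $\nu_2=0$ and $\rho_1=\rho_2=1/2$. All assumptions of Theorem 2 of DHP hold.

With one projection, their method minimises the ratio of the within-cluster to the total sum of squares of the $X_i(\psi)$. Suppose that it searches over unit functions in $H_r$, where $r=o(n)$. The ratio is zero at $\psi=\phi_1$, for the split according to $\varepsilon_1$, which is independent of the labels.

For $\psi\ne\pm\phi_1$, the variable $X(\psi)$ is a sum of at least two independent nondegenerate terms, each uniform on two values. It therefore gives probability at most $3/4$ to any two points. Unions of two hyperplanes in $H_r$ have Vapnik–Chervonenkis dimension $O(r)$. So, with probability tending to one, no such $\psi$ has ratio zero. The error of the method tends in probability to $1/2$, whereas Corollary 1 applies with $b=1$.

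### 4.2 The assumptions cannot simply be removed

First, some restriction on the laws is needed. Let $G$ be a centred Gaussian function with $\theta_j=j^{-2}$. Let $\delta$ and $\delta'$ be the sums of $j^{-1}\phi_j$ over even and odd $j$, respectively. Put $X=I\delta+I'\delta'+G$, where $I$ and $I'$ are fair zero-one variables and $I,I',G$ are independent. Either $I$ or $I'$ can serve as the label in a location model satisfying (3.2). The errors of any clustering for these two labellings sum to at least $1/2-o(1)$, so no procedure is perfect for both.

Yet a known projection succeeds for each labelling. Indeed, if $\sigma^2=\operatorname{var}Z(\psi)$, the optimal population two-means cost is at most $\sigma^2$. Each $\nu_k(\psi)$ therefore lies within $\sigma(1+\rho_k^{-1/2})$ of an optimal centre, and Chebyshev's inequality gives error $O(1/c_r)$ at $\psi=\psi^{(r)}$. A statement about known projections thus cannot by itself imply one about data.

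Second, (3.1) cannot be deleted. Let the first two scores be uniform on $([0,2]\times[0,1])\cup([0,1]\times[0,2])$, and let the others be independent Gaussian variables. This L-shaped region can be cut into two rectangles in two ways. Each cut gives two mutually singular laws in $\mathcal P_1$, and the two labellings disagree with probability $1/3$ under the best matching.

## 5 Extensions

### 5.1 Unrestricted dependence between scores

Under separation of the type used by DHP, the block structure can be replaced by a condition on univariate projections. For a function $\omega:(0,1)\to(0,1]$, let $\mathcal Q_\omega$ be the class of laws $P$ such that, for all continuous affine $f$ and all $\epsilon\in(0,1)$,
$$P\{|f|<\omega(\epsilon)\}>\epsilon\quad\Longrightarrow\quad P(|f|>1)\le\epsilon .\tag{5.1}$$
Anti-concentration plays a related role in the multivariate work of Bakshi and Kothari (2020).

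**Theorem 3.** *Assume that $P_1,\dots,P_K\in\mathcal Q_\omega$ satisfy (3.3), as they do under (3.2). Apply the procedure of section 2.2 with $\mathcal P=\mathcal Q_\omega$. Then, almost surely, $\hat K=K$ for all large $n$ and $\mathrm{err}_n\to0$.*

For example, suppose that every nondegenerate projection, standardised to unit variance, has a density bounded by $A$. The premise of (5.1) forces the standard deviation of $f$ below $2A\omega(\epsilon)/\epsilon$. By Chebyshev's inequality, (5.1) then holds with $\omega(\epsilon)=(1+4A\epsilon^{-3/2})^{-1}$. This covers all log-concave laws, with an absolute constant $A$, and Student processes with finite variance.

### 5.2 Rates when the populations differ in location

Let $P_k$ be the law of $\nu_k+Z$, where $Z$ is centred, $E\|Z\|^2<\infty$ and the covariance is strictly positive definite. Assume (3.2). We refine a pilot clustering by using one estimated projection for each pair of clusters.

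Fix $\eta\in(0,1/4)$ and put $\beta=1/2-2\eta$. A *fit* for the pair $k<l$ consists of a positive integer $r\le n/(\log n)^2$, a function $\psi\in H_r$ and numbers $\mu_1,\dots,\mu_{\hat K}$ with $\mu_k-\mu_l=1$. We require that, for every $j$, at least two thirds of the curves in the $j$th pilot cluster satisfy $|X_i(\psi)-\mu_j|\le\eta$. Choose a fit that minimises
$$\hat M_n(O)+\frac{r\log n}{n},\qquad O=\{x:x(\psi)\le\min_j\mu_j-\beta\ \text{ or }\ x(\psi)\ge\max_j\mu_j+\beta\}.\tag{5.2}$$
The outer tails counted in (5.2) are visible without labels. Because the populations are translates of each other, these tails also control their overlap.

A curve prefers $k$ to $l$ if $x(\psi)\ge(\mu_k+\mu_l)/2$, and prefers $l$ otherwise. Give it the label that it prefers to all others. If there is none, or if some pair has no fit, keep its pilot label.

Let $\psi_{kl}^{(r)}$ minimise $\operatorname{var}Z(\psi)$ over $\psi\in H_r$ with $\nu_k(\psi)-\nu_l(\psi)=1$. This is well defined for large $r$. Put
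$$1/c_r=\max_{k<l}\operatorname{var}Z(\psi_{kl}^{(r)}),\qquad\tau_r=\max_{k<l}\Pr\{|Z(\psi^{(r)}_{kl})|\ge\beta\}.$$
By (3.2), $c_r\to\infty$. When $K=2$ and $\chi_j=\phi_j$, this is the sequence in (1.1).

**Theorem 4.** *In this location model, suppose that the pilot almost surely has $\hat K=K$ for all large $n$ and an error tending to zero, as in Corollary 1 or Theorem 3. Then, almost surely for all large $n$, the refined clustering satisfies*
$$\mathrm{err}_n\le C\min_r\Big(\tau_r+\frac{r\log n}{n}\Big).$$
*The minimum is over $r\le n/(\log n)^2$ with $c_r\ge4/\eta^2$, and $C$ depends only on $K$ and $\min_k\rho_k$.*

Since $\tau_r\le1/(\beta^2c_r)$, the bound of DHP for a known projection is attained from the data, with second moments only, up to the additive term $r\log n/n$. The procedure also adapts to lighter tails. For Gaussian $Z$ we have $\tau_r\le2\exp\{-(1-4\eta)^2c_r/8\}$. If $c_r\asymp r^a$, the error is therefore $O\{(\log n/n)^{a/(1+a)}\}$ in general, and $O\{(\log n)^{1+1/a}/n\}$ in the Gaussian case.

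## 6 Discussion

Theorem 2 shows that, for a large nonparametric class of functional models, the absence of labels has no effect on the limiting error. It describes what is statistically possible. The optimisation in (2.1) is infinite dimensional, and we do not provide an efficient algorithm for it.

Our convergence statements hold for each fixed model and are not claimed to be uniform. Nor do we claim that the rates in Theorem 4 are minimax. We do not know whether Theorem 1 remains true for finite blocks of unbounded size.

## A Technical arguments

### A.1 Proof of Theorem 1

Let $H_{\mathbb C}$ be the complexification of $H$, with the inner product extended bilinearly and projections extended linearly. The letters $E,S,V,W$ denote real subspaces. If finitely many finite dimensional subspaces have a direct sum, the projections of a vector on them can be prescribed independently. We use this fact repeatedly.

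For a law $P$, $t\in H_{\mathbb C}$ and $s>0$, put
$$G_P(t,s)=\int\exp(\langle t,x\rangle-s\|x\|^2)\,P(dx).$$
This function is holomorphic in $t$, real analytic in $s$ and positive for real $t$. Its modulus is at most $\exp\{\|t\|^2/(4s)\}$. For each fixed $s$, the transform is injective on finite signed measures, by uniqueness of characteristic functionals.

**Lemma 1.** *Assume the hypothesis of Theorem 1(i), fix blocks for each $P_i$, and fix $s>0$. There are a finite sum $E$ of these blocks and a partition of $\{1,\dots,N\}$ with the following properties. For each set $\mathcal D$ of the partition, $\sum_{i\in\mathcal D}c_iP_i=0$. For $i,i'\in\mathcal D$, the ratio $G_{P_i}(t,s)/G_{P_{i'}}(t,s)$ depends on $t\in H$ only through $t_E$.*

**Lemma 2.** *Let $P\in\mathcal P_b$, let $Q$ be any law, and let $E$ be finite dimensional. If, for every $s>0$, the ratio $G_Q(t,s)/G_P(t,s)$ depends on $t\in H$ only through $t_E$, then $P$ and $Q$ are finitely different.*

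We first deduce the theorem. There are countably many choices of $E$ and of the partition in Lemma 1, so one choice occurs for uncountably many $s$. For $i,i'$ in the same set and $t\in H$, the identity
$$G_{P_i}(t,s)\,G_{P_{i'}}(t_E,s)=G_{P_{i'}}(t,s)\,G_{P_i}(t_E,s)$$
then holds for all $s>0$, by analyticity. Lemma 2 gives part (i).

For part (ii), apply (i) to $\sum_k\rho_kP_k-\sum_l\pi_lQ_l=0$. By (3.1), the $P_k$ belong to $K$ distinct sets of the partition. Each of these sets contains some $Q_l$, since its total mass is zero. As $L\le K$, each contains exactly one, and then $\rho_kP_k=\pi_lQ_l$. ∎

**Proof of Lemma 1.** Put $F_i(t)=G_{P_i}(t,s)/G_{P_i}(0,s)$ and $c_i'=c_iG_{P_i}(0,s)$, so that $\sum_ic_i'F_i=0$.

We use these standard facts in finite dimensions (Chirka, 1989):

- The zero set of a nonzero entire function is a locally finite union of irreducible analytic hypersurfaces, along each of which the function has an order of vanishing.
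- The regular points of an irreducible hypersurface form a connected dense submanifold of it, and no irreducible hypersurface properly contains another.
- If two functions have equal orders along all hypersurfaces through a point, their quotient is holomorphic and nonzero near that point.

*Step 1: zero sets.* If $S$ is a finite sum of blocks $V$ of $P_i$, independence gives
$$F_i(t)=F_i(t_{S^\perp})\prod_{V\subset S}F_i(t_V).$$
As $S$ increases to $H$, the first factor tends to one uniformly on bounded sets, since
$$|F_i(t_{S^\perp})-1|\le G_{P_i}(0,s)^{-1}\int\big(e^{\|t\|\,\|x_{S^\perp}\|}-1\big)e^{-s\|x\|^2}P_i(dx).$$
Thus, on any ball, each $F_i$ is a zero-free function times an entire function of finitely many coordinates, and the facts above apply.

By a *hypersurface* we now mean a set $\Sigma=\{t:t_S\in\Sigma_0\}$, where $S$ is finite dimensional and $\Sigma_0$ is an irreducible analytic hypersurface in $S_{\mathbb C}$. If two subspaces $S$ serve, so does their intersection. Hence there is a smallest one, $W(\Sigma)\neq\{0\}$.

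Let $\mathrm{ord}_i(\Sigma)$ be the order of $F_i$ along $\Sigma$. If it is positive, $\Sigma$ is a component of the zero set of some factor $F_i(t_V)$, so $W(\Sigma)$ lies in a block of $P_i$. Only finitely many such $\Sigma$ meet a given ball.

Write $i'\preceq i$ if the spaces $W(\Sigma)$ with $\mathrm{ord}_{i'}(\Sigma)>\mathrm{ord}_i(\Sigma)$ span a finite dimensional space. This relation is reflexive and transitive. Write $i\sim i'$ if it holds in both directions. Choose a finite sum $E$ of blocks which contains $W(\Sigma)$ whenever $\mathrm{ord}_i(\Sigma)\ne\mathrm{ord}_{i'}(\Sigma)$ for some $i\sim i'$. Put
$$\Omega=\{t\in H_{\mathbb C}:F_i(t_E)\ne0\text{ for all }i\}.$$
This open set contains $H$ and is a union of *fibres* $\{t:t_E=y\}$. A hypersurface with $W(\Sigma)\subset E$ on which some $F_i$ vanishes does not meet $\Omega$. Therefore, for $i\sim i'$, the quotient $F_i/F_{i'}$ extends to a zero-free holomorphic function on $\Omega$.

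On a fibre in $\Omega$, write this quotient as $e^q$. Take any complex line in the fibre through a point where $F_{i'}\ne0$. On that line $F_i$ and $F_{i'}$ are entire, have growth of order at most two, and have the same zeros. By Hadamard's factorisation theorem, $q$ is a polynomial of degree at most two on the line. Such points are dense in the fibre, since $F_{i'}(y)\ne0$. Hence
$$\text{for }i\sim i',\quad\log(F_i/F_{i'})\text{ is a polynomial of degree at most two on each fibre in }\Omega.\tag{A.1}$$

Write $i\approx i'$ if $i\sim i'$ and $F_i/F_{i'}$ is constant on each fibre in $\Omega$. The classes of $\approx$ will be our partition, so we must show that $\sum_{i\in\mathcal D}c_i'F_i=0$ for each such class $\mathcal D$.

It suffices to do this for the classes contained in one $\sim$-class $\mathcal C$ that is minimal for $\preceq$. We can then delete $\mathcal C$ and repeat the argument on the remaining indices, with the same $E$ and $\Omega$. Fix $i_0\in\mathcal C$, let $i_1,\dots,i_m$ be the remaining indices outside $\mathcal C$, and define on $\Omega$
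$$\Phi=\sum_{i\in\mathcal C}c_i'F_i/F_{i_0}.$$
If $m=0$ then $\Phi=0$, and we go to Step 4 with every $\Lambda_\alpha=H_{\mathbb C}$ and $W^\alpha=\{0\}$.

*Step 2: choosing hypersurfaces.* Call $\Sigma$ *admissible for $a$* if $\mathrm{ord}_{i_a}(\Sigma)>\mathrm{ord}_{i_0}(\Sigma)$. By minimality of $\mathcal C$, the spaces $W(\Sigma)$ of such hypersurfaces occur in infinitely many blocks of $P_{i_a}$. We claim that there are $\Sigma_{a\alpha}$ admissible for $a$, for $1\le a\le m$ and $1\le\alpha\le N^2$, whose spaces $W_{a\alpha}=W(\Sigma_{a\alpha})$ satisfy:

(a) the sum of $E$ and all the $W_{a\alpha}$ is direct;

(b) for every block $V$ of $P_{i_0}$, the space $V\cap\sum_{a,\alpha}W_{a\alpha}$ is contained in a single $W_{a\alpha}$.

By orthogonality, a subspace of dimension $d$ has nonzero intersection with at most $d$ blocks of any one law. Let $p=mN^2$ and take an integer $J>(bp)^3$. We can therefore choose, successively, $J$ admissible hypersurfaces for each pair $(a,\alpha)$, so that $E$ and their $pJ$ spaces have a direct sum. Let $S$ be the sum of these $pJ$ spaces. At most $bpJ$ blocks $V$ of $P_{i_0}$ have $V\cap S\ne\{0\}$.

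For such a block, consider the vectors in $V\cap S$ with at most $p$ nonzero components in the direct sum. Their span has a basis consisting of at most $b$ of them. So all their components lie in a fixed collection of at most $bp$ summands.

Now select one of the $J$ hypersurfaces for each $(a,\alpha)$, independently and uniformly. Property (b) can fail for $V$ only if two summands from its collection are selected. This has probability at most $(bp)^2/J^2$. The total probability of failure is at most $(bp)^3/J<1$, which proves the claim.

*Step 3: $\Phi$ vanishes on many affine subspaces.* Fix $\alpha$, write $\Sigma_a$ and $W_a$ for $\Sigma_{a\alpha}$ and $W_{a\alpha}$, and put $W^\alpha=\sum_aW_a$ and $\mathcal L=\bigcap_a\Sigma_a$.

We first show that a hypersurface $\Sigma\supset\mathcal L$ with $\mathrm{ord}_{i_0}(\Sigma)>0$ is one of the $\Sigma_a$. Let $V$ be the block of $P_{i_0}$ containing $W(\Sigma)$. By (a) and (b), after renumbering, $V\cap W^\alpha\subset W_1$. Hence the sum of $V+W_1,W_2,\dots,W_m$ is direct. Every point of $\Sigma_1$ therefore has the same projection on $V+W_1$ as some point of $\mathcal L$, and so belongs to $\Sigma$. Thus $\Sigma=\Sigma_1$.

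In the coordinates $(t_{W_1},\dots,t_{W_m},t_{(W^\alpha)^\perp})$, the set $\mathcal L$ is a product. Its points that are regular for every $\Sigma_a$ form a connected manifold, dense in $\mathcal L$. Any other hypersurface on which $F_{i_0}$ vanishes meets this manifold in a proper analytic subset. So does the complement of $\Omega$, because by (a) the value of $t_E$ is unrestricted. By local finiteness, we can choose a point $t_0$ of the manifold outside all these subsets.

Near $t_0$, choose holomorphic coordinates that include local equations $\zeta_1,\dots,\zeta_m$ of $\Sigma_1,\dots,\Sigma_m$. With $n_a=\mathrm{ord}_{i_0}(\Sigma_a)$, we have $F_{i_0}=U\prod_a\zeta_a^{n_a}$, where $U$ has no zeros near $t_0$. Our relation reads
$$U\,\Phi\prod_a\zeta_a^{n_a}+\sum_ac'_{i_a}F_{i_a}=0,$$
and $F_{i_a}$ is divisible by $\zeta_a^{n_a+1}$. Taking the coefficient of $\prod_a\zeta_a^{n_a}$ shows that $\Phi=0$ on $\mathcal L$ near $t_0$.

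The affine subspace $\Lambda_\alpha=t_0+(W^\alpha)^\perp_{\mathbb C}$ lies in $\mathcal L$. A complex line through $t_0$ leaves $\Omega$ only at isolated points. By the identity theorem, $\Phi=0$ on $\Lambda_\alpha\cap\Omega$.

*Step 4: separating the classes.* Let $i,i'\in\mathcal C$ with $i\not\approx i'$. Call $\alpha$ *bad* for this pair if $F_i/F_{i'}$ is constant on the intersection of $\Lambda_\alpha$ with each fibre in $\Omega$. We show that at most two values are bad.

Suppose that $1,2,3$ are bad, and fix a fibre in $\Omega$. By (a), it contains a point $t$ of $\Lambda_1\cap\Lambda_2\cap\Lambda_3$. Also by (a), any $v\in E^\perp_{\mathbb C}$ can be written as $v_1+v_2+v_3$, where $v_\alpha$ has zero projection on $E$ and on the two spaces among $W^1,W^2,W^3$ other than $W^\alpha$. Adding at most two of the $v_\alpha$ to $t$ leaves us in one of $\Lambda_1,\Lambda_2,\Lambda_3$. At all these points, $q=\log(F_i/F_{i'})$ equals $q(t)$. By (A.1) the third differences of $q$ vanish, so $q(t+v)=q(t)$. This gives $i\approx i'$, a contradiction.

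At most $N(N-1)<N^2$ values of $\alpha$ are bad for some pair. Fix one that is bad for none. For each $\approx$-class $\mathcal D\subset\mathcal C$, choose $i(\mathcal D)\in\mathcal D$ and put $h_{\mathcal D}=\sum_{i\in\mathcal D}c_i'F_i/F_{i(\mathcal D)}$. This function is constant on fibres.

Suppose that some $h_{\mathcal D_0}$ is not identically zero. Since $\Lambda_\alpha$ meets every fibre, $h_{\mathcal D_0}$ is not identically zero on $\Lambda_\alpha\cap\Omega$. Consider $h_{\mathcal D_0}(t)$ together with the functions
$$(F_i/F_{i'})(t+v)-(F_i/F_{i'})(t),\qquad i,i'\in\mathcal C,\ i\not\approx i'.$$
Each is holomorphic and not identically zero on the connected set of pairs $(t,v)$ with $t\in\Lambda_\alpha\cap\Omega$ and $v\in(E+W^\alpha)^\perp_{\mathbb C}$. Choose $(t,v)$ at which none vanishes. Step 3 and (A.1) give
$$0=\Phi(t+zv)=\sum_{\mathcal D\subset\mathcal C}h_{\mathcal D}(t)\,e^{q_{\mathcal D}(z)},\qquad z\in\mathbb C,$$
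where the $q_{\mathcal D}$ are polynomials with nonconstant pairwise differences. Such exponentials are linearly independent, which contradicts $h_{\mathcal D_0}(t)\ne0$.

Thus $\sum_{i\in\mathcal D}c_i'F_i=0$ for each $\mathcal D$, and injectivity of the transform gives $\sum_{i\in\mathcal D}c_iP_i=0$. ∎

**Proof of Lemma 2.** Here $t$ is real, and $\nabla$ and $\Delta$ are the gradient and Laplacian in $t$. Put
$$u=\log G_P,\qquad w=\log G_Q-\log G_P,\qquad d=\nabla w,\qquad\Gamma=\nabla^2u .$$
Then $d(t,s)$ lies in $E$ and depends only on $(t_E,s)$. The operator $\Gamma(t,s)$ is the covariance of the law proportional to $\exp(\langle t,x\rangle-s\|x\|^2)P(dx)$. It is compact, self-adjoint and block diagonal, and its restriction to a block $V_j$ of $P$ depends only on $(t_{V_j},s)$. The Gaussian factor justifies all differentiations below, by dominated convergence.

*Step 1: two consequences of the heat equation.* Both transforms satisfy $\partial_sG=-\Delta G$. Hence
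$$\partial_su=-\Delta u-\|\nabla u\|^2,\qquad\partial_sw=-\Delta w-\|d\|^2-2\langle d,\nabla u\rangle .$$
The gradient of the second equation is
$$\partial_sd+2\Gamma d=-\Delta d-2(\nabla^2w)(d+\nabla u).$$
The right side consists of derivatives of $d$ in $t$. It therefore lies in $\mathcal K_s=\mathrm{span}\{d(t,s):t\in H\}\subset E$. Thus
$$\partial_sd(t,s)+2\Gamma(t,s)d(t,s)\in\mathcal K_s,\qquad\Gamma(t,s)d(t,s)\in E.\tag{A.2}$$

Next suppose that, for a given $s$ and $e\in H$, the vector $\Gamma(t,s)e$ does not depend on $t$. Then the directional derivative $\partial_eu$ is affine in $t$, and the equation for $u$ gives $\partial_s\partial_eu=-2\langle\nabla u,\Gamma e\rangle$. Taking the gradient,
$$(\partial_s\Gamma)\,e=-2\Gamma^2e .\tag{A.3}$$

*Step 2: removing finitely many blocks.* Let $S_r=V_1+\dots+V_r$. Choose $r_0$ such that $E\cap S_r=E\cap S_{r_0}$ for all $r\ge r_0$. As $E$ is finite dimensional, we can choose $r_2>r_1>r_0$ with the following property. An element of $E$ lies in $S_{r_0}$ if its components vanish in all blocks $r_0<j\le r_1$, and likewise if they vanish in all blocks $r_1<j\le r_2$.

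Let $T$ be the projection on $S_{r_2}^\perp$, and put $\bar E=TE$. By the choice of $r_0$,
$$\text{no nonzero element of }\bar E\text{ lies in a finite sum of blocks.}\tag{A.4}$$

Projection on $S_{r_1}$ is injective on $E$, so projection on $E$ maps $S_{r_1}$ onto $E$. Given $t,t'\in H$, we can therefore find $v_1\in S_{r_1}$ such that $v=v_1+T(t'-t)$ is orthogonal to $E$. Then $d(t+v,s)=d(t,s)$. By (A.2), the vector $\{\Gamma(t+v,s)-\Gamma(t,s)\}d(t,s)$ lies in $E$. It vanishes in blocks $r_1<j\le r_2$, so it lies in $S_{r_0}$. Applying $T$ gives
$$\Gamma(t',s)\,Td(t,s)=\Gamma(t,s)\,Td(t,s)\in\bar E .\tag{A.5}$$

Let $\mathcal U_s$ be the space of $e\in\bar E$ such that $\Gamma(t,s)e\in\bar E$ for all $t$. For such $e$ and $t\in S_r$, the vector $\{\Gamma(t,s)-\Gamma(0,s)\}e$ lies in $\bar E\cap S_r=\{0\}$. By continuity, $\Gamma(t,s)e$ does not depend on $t$. In particular, (A.3) applies to all $e\in\mathcal U_s$.

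*Step 3: an invariant subspace.* Put $\mathcal K_s^j=\sum_{k=0}^j\Gamma(0,s)^k\,T\mathcal K_s$. We show by induction on $j$ that $\mathcal K_s^j\subset\mathcal U_s$ for all $s$. The case $j=0$ follows from (A.5).

Assume the claim for $j$, so that $\mathcal K_s^{j+1}\subset\bar E$. Fix $t$ and $t'$, write $\Gamma=\Gamma(t',s)$, and put $e_k(s)=\Gamma^kTd(t,s)$. For $k\le j+1$, the vector $e_k$ lies in $\mathcal K_s^k$ and does not depend on $t'$. By (A.2) and (A.5), $\partial_se_0+2e_1\in\mathcal K_s^0$. For $k\le j$, (A.3) gives
$$\partial_se_{k+1}+2(k+2)e_{k+2}=\Gamma\{\partial_se_k+2(k+1)e_{k+1}\}.$$
Iterating,
$$\partial_se_{j+1}+2(j+2)e_{j+2}\in\mathcal K_s^{j+1}\subset\bar E .$$
Since $e_{j+1}(s)\in\bar E$ for all $s$, its derivative lies in $\bar E$ too. Hence $\Gamma(t',s)e_{j+1}=e_{j+2}\in\bar E$. As $t'$ was arbitrary, $e_{j+1}\in\mathcal U_s$, which completes the induction.

*Step 4: conclusion.* The space $\bigcup_j\mathcal K_s^j\subset\bar E$ is finite dimensional and invariant under $\Gamma(0,s)$, so it is spanned by eigenvectors. An eigenvector of a compact block diagonal operator with nonzero eigenvalue lies in a finite sum of blocks. By (A.4), $\Gamma(0,s)$ must vanish on this space. Thus every $Td(t,s)$ belongs to
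$$E_1=\{e\in\bar E:X(e)\text{ is }P\text{-almost surely constant}\}.$$

Put $E'=S_{r_2}+E_1$. Under $P$, the projections $X_{E'}$ and $X_{E'^\perp}$ are independent. Since $d(t,s)\in E'$ for all $t$, the function $w(t,1)$ depends only on $t_{E'}$. So $G_Q(t,1)=e^{w(t,1)}G_P(t,1)$ is the product of a function of $t_{E'}$ and $G_P(t_{E'^\perp},1)$.

The laws proportional to $e^{-\|x\|^2}P$ and $e^{-\|x\|^2}Q$ are therefore product measures on $E'\times E'^\perp$ with the same second factor. Multiplying by $e^{\|x\|^2}$, which factorises, gives the same property for $P$ and $Q$. ∎

### A.2 Proof of Theorem 2

**Lemma 3.** *The class $\mathcal P_b$ is closed under weak convergence.*

*Proof.* Let $Q_n\in\mathcal P_b$ converge weakly to $Q$. Let $\tilde Q_n$ and $\tilde Q$ be the laws proportional to $e^{-\|x\|^2}Q_n$ and $e^{-\|x\|^2}Q$. Orthogonal blocks are independent under a law if and only if they are independent under its tilted version. So it suffices to show that $\tilde Q\in\mathcal P_b$.

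The maps $e^{-\|x\|^2}$, $e^{-\|x\|^2}x$ and $e^{-\|x\|^2}x\otimes x$ are bounded and continuous. By Skorokhod representation and dominated convergence, $\tilde Q_n\to\tilde Q$ weakly, and their covariances satisfy $\Gamma_n\to\Gamma$ in Hilbert–Schmidt norm. In particular, the ordered eigenvalues satisfy $\lambda_{nj}\to\lambda_j$.

Choose orthonormal eigenfunctions $\phi_{nj}$ of $\Gamma_n$, each lying in a block. If $\lambda_j>0$, then $\phi_{nj}=\lambda_j^{-1}\Gamma\phi_{nj}+o(1)$, and $\Gamma$ is compact. Along a diagonal subsequence, therefore, $\phi_{nj}\to\phi_j$ in norm for all such $j$. We may also arrange that, for each $j$ and $j'$, whether $\phi_{nj}$ and $\phi_{nj'}$ share a block is eventually independent of $n$.

This divides the orthonormal functions $\phi_j$ into groups of size at most $b$. The score vectors of the groups are independent under $\tilde Q$, because independence is preserved by weak limits. The $\phi_j$ account for all positive eigenvalues of $\Gamma$. The projection on their orthogonal complement is thus almost surely constant, and that complement can be split into one dimensional blocks. ∎

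We now prove the theorem.

*Step 1: the distance $D$.* Let $C$ be a nonempty compact subset of an open set $U$, and let $0<\epsilon<1$. Take an integer $a>2/\mathrm{dist}(C,U^c)$, and a finite $S\subset\mathcal T$ within Hausdorff distance $\epsilon/a$ of $C$. The corresponding $g_j$ satisfies $(1-\epsilon)1_C\le g_j\le1_U$. By inner regularity and the portmanteau theorem, convergence in $D$ implies weak convergence.

Moreover, $E\,D(\hat M_n,M)\le n^{-1/2}/2$, and changing one observation changes $D(\hat M_n,M)$ by at most $1/n$. The bounded differences inequality and the Borel–Cantelli lemma give $D(\hat M_n,M)<n^{-1/3}$ for all large $n$, almost surely. We work on this event. For large $n$, the true list $\vartheta_0=(\rho_k,P_k)_{k\le K}$ belongs to $\Theta_{n,K}$, so $\hat K\le K$.

*Step 2: plausible candidates converge.* Take any subsequence and any $\vartheta_n=(\pi_{nl},Q_{nl})_l\in\Theta_{n,\hat K}$. Then $D(M_{\vartheta_n},M)<2n^{-1/3}$, so the $M_{\vartheta_n}$ converge weakly to $M$ and are tight. Pass to a further subsequence on which $\hat K$ is constant and $\pi_{nl}\to\pi_l$.

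If $\pi_l>0$, the inequality $Q_{nl}\le M_{\vartheta_n}/\pi_{nl}$ shows that the $Q_{nl}$ are tight. We may thus assume that $Q_{nl}\to Q_l$ weakly, with $Q_l\in\mathcal P_b$ by Lemma 3. Then $M=\sum_{\pi_l>0}\pi_lQ_l$. By Theorem 1(ii), $\hat K=K$ on this subsequence and, after relabelling, $\vartheta_n\to\vartheta_0$. In particular, $\hat K=K$ for all large $n$.

*Step 3: one rule is good for all of them.* Let $h^*$ be a Bayes classifier and let $\epsilon>0$. Choose compact sets $C_k\subset\{h^*=k\}$ with $\sum_k\rho_kP_k(C_k^c)\le R^*+\epsilon$. The nonempty ones are at mutual distances exceeding some $3\delta>0$. For each of them take a finite subset of $\mathcal T$ within Hausdorff distance $\delta$, and give its points the label $k$.

The resulting nearest centre rule $h$ equals $k$ on an open set $U_k\supset C_k$. If $\vartheta_n\to\vartheta_0$, the portmanteau theorem gives
$$\limsup R(h,\vartheta_n)\le\sum_k\rho_kP_k(U_k^c)\le R^*+\epsilon .$$
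By Step 2, the same bound holds for $\limsup_n\sup_{\vartheta\in\Theta_{n,K}}R(h,\vartheta)$. For large $n$, the rule $h$ is among the first $n$ in the list, and so
$$R(\hat h,\vartheta_0)\le\sup_{\vartheta\in\Theta_{n,K}}R(\hat h,\vartheta)\le\sup_{\vartheta\in\Theta_{n,K}}R(h,\vartheta).$$
Thus $\limsup R(\hat h,\vartheta_0)\le R^*$. Apply Hoeffding's inequality to the $n$ fixed rules and the $K!$ permutations. By the Borel–Cantelli lemma, their empirical and true error rates differ by $o(1)$ uniformly, almost surely. Hence $\limsup\mathrm{err}_n\le R^*$.

*Step 4: the lower bound.* Consider any procedure, and condition on the curves and on any randomisation. The labels are then independent. For each injection $\sigma$, the conditional probability that $\hat Y_i\ne\sigma(Y_i)$ is at least $1-\max_k\Pr(Y_i=k\mid X_i)$. The average of these bounds tends to $R^*$ almost surely.

There are at most $n$ nonempty clusters, so at most $(n+1)^K$ injections need be considered. Hoeffding's inequality and the Borel–Cantelli lemma give $\liminf\mathrm{err}_n\ge R^*$. Finally, $R^*=0$ exactly when the $P_k$ are carried by disjoint Borel sets. ∎

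For the variant with known $K$, let $b_0$ be the smallest integer with all $P_k\in\mathcal P_{b_0}$. By Step 1, the selected value is eventually at most $b_0$. If a value $b<b_0$ were selected infinitely often, Step 2 and Lemma 3 would put all $P_k$ in $\mathcal P_b$. So $b_0$ is eventually selected, and Step 3 applies.

### A.3 Proof of Theorem 3

Steps 1–4 above use only weak closedness of the class and the uniqueness property in Theorem 1(ii). We check both for $\mathcal Q_\omega$.

For fixed $f$ and $\epsilon$, a law violates (5.1) when it gives mass greater than $\epsilon$ to each of two open sets. This is a weakly open condition, so $\mathcal Q_\omega$ is closed.

For each $k<l$, fix a sequence $f_j^{kl}$ as in (3.3), and put $f_j^{lk}=1-f_j^{kl}$. The Borel sets
$$A_k=\{x:f_j^{kl}(x)\to0\text{ for all }l\ne k\}$$
are disjoint and $P_k(A_k)=1$. In particular $R^*=0$.

Let $Q\in\mathcal Q_\omega$ be absolutely continuous with respect to $M$, and choose $k$ with $Q(A_k)>0$. Let $0<\epsilon<Q(A_k)$ and $l\ne k$. For large $j$ we have $Q\{|2f_j^{kl}|<\omega(\epsilon)\}>\epsilon$, and so $Q(|f_j^{kl}|>1/2)\le\epsilon$. Since $f_j^{kl}\to1$ on $A_l$, it follows that $Q(A_l)\le\epsilon$. Letting $\epsilon\to0$ gives $Q(A_k)=1$.

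In a representation of $M$ by at most $K$ laws from $\mathcal Q_\omega$, each law is therefore carried by one $A_k$, and every $A_k$ carries at least one. So each carries exactly one, and restricting $M$ to $A_k$ identifies that term as $\rho_kP_k$. ∎

### A.4 Proof of Theorem 4

Let $\mathbb P$ and $\mathbb P_n$ be the true and empirical laws of $(X,Y)$. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S(2n)$, put $\gamma=4\{\log\mathbb S(2n)+\log(4/\delta)\}/n$. Each of the inequalities
$$\mathbb P(A)-\mathbb P_n(A)\le\{\gamma\,\mathbb P(A)\}^{1/2},\qquad\mathbb P_n(A)-\mathbb P(A)\le\{\gamma\,\mathbb P_n(A)\}^{1/2}$$
holds for all $A$ in the class with probability at least $1-\delta$.

Apply this to the sets $\{(x,y):x(\psi)\in I,\ y\in J\}$, where $\psi\in H_r$, the set $I$ is an interval or its complement, and $J\subset\{1,\dots,K\}$. For this class $\log\mathbb S(2n)=O(K+r\log n)$. Take $\delta=n^{-3}$ and sum over $r$ and $n$. Almost surely, for all large $n$, all $r\le n/(\log n)^2$ and all these sets,
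$$\mathbb P(A)\le2\mathbb P_n(A)+\gamma_r,\qquad\mathbb P_n(A)\le2\mathbb P(A)+\gamma_r,\qquad|\mathbb P_n(A)-\mathbb P(A)|\le\gamma_r^{1/2},\tag{A.6}$$
where $\gamma_r=C_Kr\log n/n$ tends to zero uniformly in $r$. Relabel the pilot clusters to match the populations, and fix $k<l$.

Let $r$ be in the range of the minimum in the theorem, and take $\psi=\psi_{kl}^{(r)}$ and $\mu_j=\nu_j(\psi)$. Chebyshev's inequality gives $\Pr\{|Z(\psi)|\le\eta\}\ge3/4$. By (A.6) and consistency of the pilot, this choice is a fit for all large $n$, uniformly in $r$. Its outer set has $M(O)\le\tau_r$. The minimum $\hat v$ of (5.2) therefore satisfies
$$\hat v\le2\tau_r+(C_K+1)\,r\log n/n.\tag{A.7}$$

Now consider the selected fit, with dimension $\hat r$, and put $a_j=\mu_j-\nu_j(\psi)$. Probabilities below refer to an independent copy of $Z$. By (A.6) and consistency of the pilot, $\Pr\{|Z(\psi)-a_j|\le\eta\}>1/2$ for every $j$ once $n$ is large. Any two of these events intersect, so $|a_j-a_{j'}|\le2\eta$ for all $j,j'$.

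Let $j_+$ and $j_-$ index the largest and smallest $\mu_j$. They are distinct because $\mu_k-\mu_l=1$. If $Z(\psi)-a_j\ge1/2$, then $Z(\psi)-a_{j_+}\ge\beta$, so $\nu_{j_+}+Z\in O$. Similarly, if $Z(\psi)-a_j\le-1/2$, then $\nu_{j_-}+Z\in O$. Hence, with $\rho_{\min}=\min_k\rho_k$, for every $j$,
$$P_j\{|x(\psi)-\mu_j|\ge1/2\}\le P_{j_+}(O)+P_{j_-}(O)\le\frac{M(O)}{\rho_{\min}}\le\frac{2\hat M_n(O)+\gamma_{\hat r}}{\rho_{\min}} .$$

A curve from population $j\in\{k,l\}$ can prefer the wrong label in this comparison only if $|X_i(\psi)-\mu_j|\ge1/2$. Since $\hat M_n(O)\le\hat v$ and $\gamma_{\hat r}\le C_K\hat v$, another use of (A.6) bounds the proportion of such curves by $C\hat v$. A curve that prefers its true label in every comparison involving that label is correctly clustered. Summing over pairs and using (A.7) completes the proof. ∎
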